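# STRUCTURED LEAST CHANGE UPDATES AND THE COMPLEXITY OF THE NEWTON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Jacobian of a nonlinear system is the sum of a known matrix $C$ and an unknown member of a linear space $S$. We attach to $S$ an index $\nu\le\sqrt{2\dim S}+1$. Two least change updates and one step of iterative refinement solve the Newton equation exactly with $\nu+1$ Jacobian-vector products. For every $S$ and almost every $C$, no method solves it exactly with fewer than $\nu/200-1$ products. A derivative-free version converges locally with Newton's order using $\nu+2$ function values per iteration, from any initial parameter in a fixed compact set containing the true one. For Lipschitz families of nonsingular matrices with $d$ parameters, $2\sqrt d+O(d^{1/4})$ values suffice. For spaces of symmetric matrices and for sparsity patterns, with the structure required at the solution, our method has the best worst-case efficiency among randomized methods with unlimited memory, up to factors tending to 2 and 4 as $\nu\to\infty$. We count only products and function values, and products with the transpose are not allowed.

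## 1. INTRODUCTION

Let $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J$. We wish to solve

$$F(x)=0.\tag{1.1}$$

A Newton step for (1.1) is the solution of

$$J(x)z=-F(x).\tag{1.2}$$

In many large problems $J(x)$ is accessible only through products $J(x)v$. A difference quotient approximates such a product at the price of one value of $F$, and there is no similar formula for $J(x)^Tv$. On the other hand, one often knows that

$$J(x)\in C(x)+S,\tag{1.3}$$

where $C(x)$ is a computed part and the linear space $S$ expresses sparsity, symmetry, partial separability, or some other structure.

Dennis and Walker [11] developed the local theory of least change secant methods for (1.3). Martínez [17] extended it to approximations $\varphi(x,E)$ that depend nonlinearly on a parameter $E$. He proposed to use these matrices as preconditioners in an Inexact Newton method [10], and proved that the rate guaranteed for the secant method survives any number of inner iterations, provided that $x^0$ and $E_0$ are good approximations; see also [18]. This theory does not tell how much a given structure can save, or whether least change preconditioning is a good way of obtaining the saving.

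One way to use structure is to estimate the whole Jacobian. For sparse matrices this is classical [9, 20], and Halikias and Townsend [15] treat other families. Amsel et al. [1] approximate a matrix from any $d$-dimensional linear family with about $\sqrt d$ products, up to logarithms, but they need the transpose. Without it, $d$ products may be necessary, as a single unknown row shows; further obstructions are given in [14]. Cullum and Tůma [8] use partial estimates of a sparse matrix as preconditioners. The lower bounds for linear systems in [3, 7, 12] concern dense matrices and are expressed through the dimension or the spectrum. We know of no characterization of the cost of (1.2) that covers every linear structure.

In this paper we give one, in terms of an index $\nu=\nu(S)$. For every $S$ and almost every computed part, the number of products needed to solve (1.2) exactly lies between

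$$\nu/200-1\qquad\text{and}\qquad\nu+1.$$

The upper bound is attained by a scheme of the kind proposed in [17]: least change updates followed by iterative refinement. Since $\nu\le\sqrt{2\dim S}+1$, a structured Newton step never needs more than about $\sqrt{2\dim S}$ products, whatever the dimension and the condition number.

In §2 we define the index and the methods. In §3 we prove local convergence with Newton's order, without assuming that $E_0$ is close to the true parameter. Nonlinear parametrizations are also treated there. In §4 we prove the lower bound for every $S$. In §5 we consider the whole nonlinear iteration, with inexact steps and unlimited memory. For symmetric structures and sparsity patterns, imposed at the solution, we show that the best worst-case efficiency is of order $(\log\nu)/\nu$. Some limitations are discussed in §6.

## 2. GENERAL DESCRIPTION OF THE METHODS AND EXAMPLES

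We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|$ for the Frobenius norm, and $s_1\ge s_2\ge\cdots$ for singular values, continued by zeros. Arithmetic is exact, and only products or values of $F$ are counted.

**2.1. The index of a structure.** Let $S\subset\mathbf R^{n\times n}$ be a linear space of dimension $d$. For $V\in\mathbf R^{n\times t}$, $t\ge0$, put

$$S_V=\{\Delta\in S\mid\Delta V=0\},\qquad R_V=\sum_{\Delta\in S_V}\operatorname{range}\Delta.$$

Thus $S_V$ is what remains unknown after the products with $V$. The *index* of $S$ is

$$\nu=\nu(S)=\min_{t,V}\,(t+\dim R_V).\tag{2.1}$$

Clearly $\nu\le n$. The following lemma goes back to Flanders [13]. Our first use of it is familiar from the theory of locally linearly dependent operators [5].

**Lemma 2.1.** *Let $L_0$ have maximal rank in a real linear space of linear maps between finite-dimensional spaces. Then every member $L$ of the space maps $\ker L_0$ into $\operatorname{range}L_0$.*

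*Proof.* Let $L_0u_1,\dots,L_0u_\rho$ be a basis of the range. Suppose that $L_0u=0$ and $Lu\notin\operatorname{range}L_0$. For small $s\ne0$, the vectors $(L_0+sL)u_i$ and $(L_0+sL)u/s$ are independent, which contradicts maximality. □

The next result bounds the index and shows that a nearly optimal $V$ can be found by linear algebra, without evaluating $F$.

**Proposition 2.1.** *Let $v_1,\dots,v_n$ be independent standard Gaussian vectors, $V_t=(v_1,\dots,v_t)$, and $\mu=\min_{0\le t\le n}(t+\dim R_{V_t})$. With probability one,*

$$\nu\le\mu\le\min\{2\nu,\ \sqrt{2d}+1\}.$$

*Proof.* Put $f(W)=d-\dim S_W$ and

$$a_t=f(V_t)-f(V_{t-1})=\dim S_{V_{t-1}}v_t.$$

Almost surely, $v_t$ maximizes $\dim S_{V_{t-1}}v$, and $V_t$ maximizes $f$ on $\mathbf R^{n\times t}$. Hence the $a_t$ are nonincreasing, and their sum is $d$.

Apply Lemma 2.1 to the maps $\Delta\mapsto\Delta v$ on $S_{V_{t-1}}$, $v\in\mathbf R^n$. It gives $R_{V_t}\subset S_{V_{t-1}}v_t$, so

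$$\mu\le t+a_t\qquad(1\le t\le n).$$

Therefore $d\ge\mu(\mu-1)/2$, and $\mu\le\sqrt{2d}+1$.

Now let $V\in\mathbf R^{n\times t}$ attain (2.1), with $r=\dim R_V$. If $r=0$, then $f(V_t)=d$ and $\mu=\nu$. Otherwise,

$$f(V_\nu)\le f(V)+\nu r\le f(V_t)+\nu r.$$

So $ra_\nu\le f(V_\nu)-f(V_t)\le\nu r$, and $\mu\le\nu+a_\nu\le2\nu$. □

**2.2. The main algorithm.** As in [17], let $X$ be a finite-dimensional Euclidean space of parameters. Let $\mathcal E\subset X$ be compact and $\varphi:\Omega\times\mathcal E\to\mathbf R^{n\times n}$ continuous. Define

$$D(x,w)=\frac{F(x+|F(x)|w)-F(x)}{|F(x)|},$$

and let $D(x,W)$ act on each column of a matrix $W$. The algorithms stop if $F(x^k)=0$. We denote by $U(E;x,W)$ a point nearest to $E$ among the solutions of

$$\text{minimize }\ \|\varphi(x,E')W-D(x,W)\|\quad\text{s.t. }E'\in\mathcal E.\tag{2.2}$$

This is a least change update with several secant equations (cf. [22]), imposed in the least squares sense.

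For the structure (1.3) we take $X=S$ and $\varphi(x,E)=C(x)+E$. If $\mathcal E$ is a ball, (2.2) is a convex problem. Fix $V\in\mathbf R^{n\times t}$, let $r=\dim R_V$, and let $\Pi$ be the orthogonal projector onto $R_V^\perp$.

**Algorithm 2.1.** Fix an integer $m\ge1$. Given $x^k$ and $E_k\in\mathcal E$, perform the following steps.

*Step 1 (First update).* Set $E'=U(E_k;x^k,V)$. Let the columns of $Z$ be an orthonormal basis of the kernel of $\Pi\varphi(x^k,E')$.

*Step 2 (Second update).* Set $E_{k+1}=U(E';x^k,(V,Z))$ and $B=\varphi(x^k,E_{k+1})$.

*Step 3 (Inner iteration).* Starting from $u_0=x^k$, compute

$$u_{l+1}=u_l-B^{-1}F(u_l),\qquad l=0,\dots,2m-1,$$

and set $x^{k+1}=u_{2m}$.

The matrix $B$ may stay far from the Jacobian. The two updates make the *square* of the iteration matrix small. Reusing $B$ in Step 3 is the device of Shamanskii, whose efficiency was studied by Brent [4].

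**2.3. Examples.** (a) Let $S$ be a sparsity pattern whose rows have $n_1\ge n_2\ge\cdots$ free entries. Estimating the matrix takes $n_1$ products. Generic $V\in\mathbf R^{n\times t}$ determines exactly the rows with $n_i\le t$, and no $V$ determines a longer row. Hence

$$\nu=\min_t\,\bigl(t+\#\{i\mid n_i>t\}\bigr)\le2h,\qquad h=\max\{i\mid n_i\ge i\}.\tag{2.3}$$

Here the method amounts to the familiar separate treatment of dense rows. Proposition 2.1 says that every structure reduces, after a few products, to a few unknown rows in a suitable basis.

(b) For the space of all symmetric matrices, $R_V=(\operatorname{range}V)^\perp$. So $\nu=n>\sqrt{2d}-\frac12$, and the bound $\sqrt{2d}+1$ is sharp up to an additive constant.

(c) For partitioned systems $F(x)=\sum_iU_iG_i(W_ix)$ [17, §2.3], $S$ consists of the sums $\sum_iU_iB_iW_i$. With $O(n)$ elements of bounded size, $\nu=O(\sqrt n)$, even if the $U_i$ and $W_i$ are dense. Only the assembled function $F$ is evaluated.

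**2.4. Nonlinear parametrizations.** For updates of factorizations [17, §2.2], $E$ is a pair of matrices with prescribed patterns and $\varphi$ is nonlinear. The following method applies to any such family. Let $d=\dim X$, choose positive integers $t$ and $\ell$ with

$$t^2(1-1/\ell)>d,\tag{2.4}$$

and draw a standard Gaussian $V\in\mathbf R^{n\times t}$ once.

**Algorithm 2.2.** Given $x^k$ and $E_k\in\mathcal E$, perform the following steps.

*Step 1 (Update).* Set $E_{k+1}=U(E_k;x^k,V)$ and $B=\varphi(x^k,E_{k+1})$.

*Step 2 (GMRES inner iteration).* Set $q_1=F(x^k)/|F(x^k)|$. For $j=1,\dots,t+\ell-1$, compute $w_j=D(x^k,B^{-1}q_j)$ and orthonormalize it against $q_1,\dots,q_j$ to obtain $q_{j+1}$. Leave the loop if $w_j$ lies in their span.

*Step 3 (New point).* Let $\alpha$ minimize $|F(x^k)+\sum\alpha_jw_j|$, and set $x^{k+1}=x^k+B^{-1}\sum\alpha_jq_j$.

An iteration uses at most $2t+\ell$ values of $F$. For $\ell=\lceil d^{1/4}\rceil+1$ and the least admissible $t$, this is at most $2\sqrt d+2d^{1/4}+4$. Problem (2.2) may now be nonconvex, and we assume that it is solved globally.

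## 3. MAIN CONVERGENCE RESULTS

We begin with the linear equation.

**Theorem 3.1.** *Let $A\in C+S$ be nonsingular and $b\in\mathbf R^n$. Perform Steps 1 and 2 of Algorithm 2.1 from any $E_0\in S$, with $\mathcal E=S$ and with the products $Aw$ in place of $D(x,w)$. Then $B$ is nonsingular, and*

$$z_0=B^{-1}b,\qquad z_1=z_0+B^{-1}(b-Az_0)$$

*gives $z_1=A^{-1}b$. If $V$ attains (2.1), this takes $\nu+1$ products.*

*Proof.* Both $C+E'-A$ and $B-A$ belong to $S_V$. Hence $\Pi(C+E')=\Pi A$, and $Z$ spans the $r$-dimensional space $A^{-1}R_V$. The matrix $G=A^{-1}(B-A)$ has its range in this space, and $GZ=0$ by Step 2. So $G^2=0$. Therefore $B=A(I+G)$ is nonsingular and $I-B^{-1}A=G$. Finally, $z_1-A^{-1}b=-G^2A^{-1}b=0$. The products used are $AV$, $AZ$, and $Az_0$. □

For the nonlinear problem we make two assumptions.

**Assumption 1.** $\Omega$ is open and convex, $F(x^*)=0$, $J_*=J(x^*)$ is nonsingular, and for some $M>0$ and $p\in(0,1]$,

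$$|J(x)-J_*|\le M|x-x^*|^p\qquad(x\in\Omega).$$

**Assumption 2.** There exists $E^*\in\mathcal E$ with $\varphi(x^*,E^*)=J_*$, and

$$|\varphi(x,E)-\varphi(x^*,E)|\le M|x-x^*|^p\qquad(x\in\Omega,\ E\in\mathcal E).$$

The set $\mathcal E$ may be arbitrarily large. In this section $\sigma=|x-x^*|$ is small, and the constants in $O(\cdot)$ are uniform over $\mathcal E$.

By Assumption 1, $|F(x)|=O(\sigma)$ and $D(x,w)=J_*w+O(\sigma^p)$ for bounded $w$. So, for bounded $W$, the objective of (2.2) is $O(\sigma^p)$ at $E^*$. It follows that every solution $E$ of (2.2) satisfies

$$[\varphi(x,E)-J_*]W=O(\sigma^p),\qquad[\varphi(x^*,E)-J_*]W=O(\sigma^p).\tag{3.1}$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $X=S$ and $\varphi(x,E)=C(x)+E$. There exist $\varepsilon,c>0$ such that, for every $E_0\in\mathcal E$ and $|x^0-x^*|\le\varepsilon$, Algorithm 2.1 is well defined, converges to $x^*$, and satisfies*

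$$|x^{k+1}-x^*|\le c\,|x^k-x^*|^{1+mp}.$$

*An iteration uses $t+r+2m$ values of $F$, which is $\nu+2m$ if $V$ attains (2.1).*

*Proof.* Put $x=x^k$ and $B'=\varphi(x,E')$. On $S$, the map $\Delta\mapsto\Pi\Delta$ vanishes on the kernel of $\Delta\mapsto\Delta V$. Hence $|\Pi\Delta|=O(\|\Delta V\|)$. Applying this to $E'-E^*$ and $E_{k+1}-E^*$, and using (3.1), we obtain

$$\Pi(B'-J_*)=O(\sigma^p),\qquad\Pi(B-J_*)=O(\sigma^p).\tag{3.2}$$

Both $\Pi$ and $\Pi J_*$ have rank $n-r$. So, for small $\sigma$, $\Pi B'$ has rank $n-r$ and its nonzero singular values are bounded away from zero. Thus $Z$ has $r$ columns. Moreover, for $u\in J_*^{-1}R_V$,

$$|(I-ZZ^T)u|=O(|\Pi B'u|)=O(\sigma^p)|u|.\tag{3.3}$$

The matrix $G=J_*^{-1}(B-J_*)$ is bounded. By (3.2), it is within $O(\sigma^p)$ of a matrix with range in $J_*^{-1}R_V$. Hence $(I-ZZ^T)G=O(\sigma^p)$ by (3.3). Also $GZ=O(\sigma^p)$ by (3.1). Therefore,

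$$G^2=GZZ^TG+G(I-ZZ^T)G=O(\sigma^p).$$

Since $(I+G)(I-G)=I-G^2$, the matrix $B=J_*(I+G)$ has a bounded inverse, and $I-B^{-1}J_*=G+O(\sigma^p)$.

Let $e_l=u_l-x^*$. By induction on $l<2m$, we have $e_l=O(\sigma)$ and

$$e_{l+1}=(I-B^{-1}J_*)e_l+O(|e_l|^{1+p})=Ge_l+O(\sigma^p)|e_l|.$$

So $|e_{l+2}|=O(\sigma^p)|e_l|$, and $|e_{2m}|=O(\sigma^{1+mp})$. The constants do not depend on $E_k$, so the result follows by induction on $k$ when $\varepsilon$ is small. □

For $m=1$ we obtain Newton's order $1+p$ with $\nu+2$ values per iteration.

To compare arbitrary methods, let $y_1,y_2,\dots$ be all the points at which a method evaluates $F$. Define its *efficiency* on $F$ by

$$\operatorname{eff}=\liminf_{k\to\infty}\frac1k\log\log\frac1{\min_{i\le k}|y_i-x^*|}.\tag{3.4}$$

This is the logarithm of the R-order per evaluation. We set it equal to $0$ if the minimum does not tend to zero, and to $\infty$ if some $y_i$ equals $x^*$.

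**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, let $V$ attain (2.1). Then $\operatorname{eff}\ge\log(1+mp)/(\nu+2m)$. For fixed $p$ and $m=\lceil\nu/\log\nu\rceil$, this bound is $(1-o(1))(\log\nu)/\nu$ as $\nu\to\infty$.*

For Algorithm 2.2 we need one more assumption.

**Assumption 3.** The map $\varphi(x^*,\cdot)$ is Lipschitz on $\mathcal E$, and its values are nonsingular.

The next lemma replaces Lemma 2.1. Its proof is a covering argument of the kind used in embedding theorems [21].

**Lemma 3.1.** *Let Assumption 3 and (2.4) hold, and let $\mathcal D=\{\varphi(x^*,E)-J_*\mid E\in\mathcal E\}$. For almost every $V\in\mathbf R^{n\times t}$ there exists $c$ such that*

$$s_t(\Delta)\le c\,|\Delta V|^{1/\ell}\qquad(\Delta\in\mathcal D).$$

*Proof.* We may suppose that $t\le n$. For $\delta=2^{-i}$, choose a $\delta$-net in $\mathcal D$ with $O(\delta^{-d})$ points. Let $\Delta'$ be a net point with $s_t(\Delta')\ge\delta^{1/\ell}$, and let $Q$ contain its first $t$ right singular vectors. If $|\Delta'V|\le i\delta$, the $t\times t$ Gaussian matrix $Q^TV$ has norm at most $i\delta^{1-1/\ell}$. So the probability that this happens for some such net point is

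$$O\bigl(\delta^{-d}(i\delta^{1-1/\ell})^{t^2}\bigr).$$

By (2.4), these numbers are summable over $i$. Almost surely, therefore, the event fails for all large $i$.

Take such an $i\ge1+|V|$. If $\Delta\in\mathcal D$ and $|\Delta V|\le\delta$, the nearest net point satisfies $|\Delta'V|\le i\delta$. Hence $s_t(\Delta)\le\delta^{1/\ell}+\delta$. This proves the assertion for small $|\Delta V|$, and the rest follows from the boundedness of $\mathcal D$. □

**Theorem 3.3.** *Let Assumptions 1 to 3 and (2.4) hold. For almost every $V$ there exist $\varepsilon,c>0$ such that, for every $E_0\in\mathcal E$ and $|x^0-x^*|\le\varepsilon$, Algorithm 2.2 is well defined, converges to $x^*$, and satisfies $|x^{k+1}-x^*|\le c|x^k-x^*|^{1+p}$.*

*Proof.* Put $x=x^k$. By compactness, $B$ and $B^{-1}$ are bounded. By (3.1) and Lemma 3.1, $s_t(B-J_*)=O(\sigma^{p/\ell})$.

Following Brown [6], define $T$ by $Tq_j=w_j$ for the computed $w_j$, and by $T=J_*B^{-1}$ on the orthogonal complement of these $q_j$. Then $T=J_*B^{-1}+O(\sigma^p)$, so $T$ and $T^{-1}$ are bounded and $s_t(T-I)=O(\sigma^{p/\ell})$. Steps 2 and 3 are exact GMRES for $T$.

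Let $y=\sum\alpha_jq_j$. If the loop breaks down, $Ty+F(x)=0$. Otherwise we use Moret's bound [19], with $i=t+\ell-1$:

$$|Ty+F(x)|\le|F(x)|\,|T^{-1}|^i\prod_{j=1}^is_j(T-I).\tag{3.5}$$

To verify it, let $H$ be the $(i+1)\times i$ Arnoldi matrix. The relative residual is $\prod_jh_{j+1,j}/\det(H^TH)^{1/2}$. The denominator is at least $|T^{-1}|^{-i}$. The numerator is the determinant of the triangular matrix $(q_2,\dots,q_{i+1})^T(T-I)(q_1,\dots,q_i)$, which gives (3.5).

The last $\ell$ factors in (3.5) are $O(\sigma^{p/\ell})$. Hence $Ty+F(x)=O(\sigma^{1+p})$ and $y=O(\sigma)$. Therefore $J_*(x^{k+1}-x)+F(x)=O(\sigma^{1+p})$. Since $F(x)=J_*(x-x^*)+O(\sigma^{1+p})$, the result follows by induction on $k$. □

## 4. OPTIMALITY FOR EVERY LINEAR STRUCTURE

Consider $Az=b$ with $A\in C+S$. A *method with $N-1$ products* knows $C$ and $S$ and produces vectors $v_1,\dots,v_N$. Each $v_k$ is a Borel function of $b$, of $Av_1,\dots,Av_{k-1}$, and of an independent random seed. The answer is $v_N$.

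**Theorem 4.1.** *Let $S$ be any linear space of $n\times n$ matrices, and let $200N<\nu(S)$. For almost every $C\in\mathbf R^{n\times n}$ the following holds. If $(A,b)$ has any absolutely continuous distribution on $(C+S)\times\mathbf R^n$, then every method with $N-1$ products returns $A^{-1}b$ with probability zero.*

In particular, the bound applies when $A$ is known beforehand to any positive accuracy.

The proof has two parts. We first show that a successful method must make the unknown part of the matrix nilpotent relative to $A$, as Algorithm 2.1 does. We then show that nilpotency for an open set of matrices $A$ forces the index to be small.

For $V=(v_1,\dots,v_N)$, define

$$\omega(A,V)=\max\{|\Delta_NA^{-1}\cdots\Delta_1A^{-1}\Delta_0A^{-1}|\ :\ \Delta_i\in S_V,\ \|\Delta_i\|\le1\}.$$

We state the first part quantitatively, for use in §5.

**Lemma 4.1.** *Let $C$ be nonsingular and $0<\varepsilon\le1$. Let $\Gamma\in S$ and $b\in\mathbf R^n$ be independent and standard Gaussian, and put $A=C+\varepsilon\Gamma$, $z=A^{-1}b$. There exists $c=c(n,N)$ such that, for every method with $N-1$ products and all $\eta>0$, $\lambda\ge1$,*

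$$\Pr\bigl\{|v_N-z|\le\eta\ \text{ and }\ \varepsilon^N\omega(A,V)>c(\lambda+|A^{-1}|)^{N+1}\eta\bigr\}\le c/\lambda.$$

*Proof.* We use two elementary facts. The constant $c$ may change from line to line.

(i) Let $f$ be a rational function of a standard Gaussian vector, with bounded degree and a bounded number of variables. Then $\Pr\{|\nabla f|>\lambda|f|\}\le c/\lambda$. Indeed, on a line parallel to a coordinate axis where $f\not\equiv0$, we have $|f'/f|\le\sum|s-\zeta|^{-1}$, summed over the zeros and poles. This exceeds $\lambda$ on a set of length $O(1/\lambda)$. Fubini's theorem gives the claim.

(ii) Let $L(s)$ be a differentiable matrix of full row rank whose maximal minors $f$ satisfy $|f'|\le\lambda|f|$ at $s=0$. If $L(0)u=0$, then $L'(0)u=L(0)w$ for some $w$ with $|w|\le c\lambda|u|$. To see this, move the columns of a largest minor to the front and write $L=L_1(I,H)$. The entries of $H$ are quotients of minors, so those of $H'(0)$ are at most $2\lambda$ in modulus. Since $(I,H)u=0$ at $s=0$, we have $L'u=L_1(0,H')u$, as required.

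For $k=0,\dots,N$, put $S_k=S_{(v_1,\dots,v_k)}$ and

$$\Lambda_k=\{\Delta z+\eta e\mid\Delta\in S_k,\ \|\Delta\|\le1,\ |e|\le1\}.$$

Let $\mathcal L_k(z)$ be the matrix, in orthonormal bases, of the surjection $(\Delta,e)\mapsto\Delta z+\eta e$ from $S_k\times\mathbf R^n$ to $\mathbf R^n$. Its maximal minors are polynomials in $z$ of degree at most $n$.

For $k\ge1$, condition on the seed, on $b$, and on $Av_1,\dots,Av_{k-1}$. This fixes $v_k$ and $S_k$. By successive conditioning on linear measurements, $\Gamma$ is standard Gaussian on an affine space parallel to $S_{k-1}$. On that space $z$ is a rational function of bounded degree, and its derivative in the direction $\Delta'\in S_{k-1}$ is $-\varepsilon A^{-1}\Delta'z$.

For $k=0$, condition on $\Gamma$ instead. The derivative of $z$ with respect to $b$ in the direction $b'$ is $A^{-1}b'$.

By (i), outside an event of probability at most $c/\lambda$, fact (ii) applies to every $\mathcal L_k(z)$ in all these directions of norm at most one. Assume that we are outside this event and that $|v_N-z|\le\eta$.

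Let $\Delta\in S_V$ with $\|\Delta\|\le1$. Since $\Delta v_N=0$, we have $|\Delta z|\le\eta$. So $u=(\Delta,-\Delta z/\eta)$ has norm at most $\sqrt2$ and lies in the kernel of every $\mathcal L_k(z)$. Also $\mathcal L_k'u=\Delta z'$. Hence (ii) gives

$$\Delta A^{-1}b'\in c\lambda\Lambda_0,\qquad\varepsilon\Delta A^{-1}\Delta'z\in c\lambda\Lambda_k,$$

for $|b'|\le1$ and for $\Delta'\in S_{k-1}$ with $\|\Delta'\|\le1$. Moreover, $\varepsilon\Delta A^{-1}\eta e\in|A^{-1}|\Lambda_k$ for $|e|\le1$. By convexity,

$$\varepsilon\Delta A^{-1}\Lambda_{k-1}\subset(c\lambda+|A^{-1}|)\Lambda_k,\qquad k=1,\dots,N.$$

Apply these inclusions successively with $\Delta=\Delta_0,\dots,\Delta_N$. Since $\Lambda_N$ lies in the ball of radius $2\eta$, we obtain $\varepsilon^N\omega\le c(\lambda+|A^{-1}|)^{N+1}\eta$. □

The second part rests on a dimension count. One matrix $\Delta K$, with $\Delta$ of rank $q$, is made nilpotent by only $q$ conditions on $K$. Two such matrices together require quadratically many.

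**Lemma 4.2.** *Let $\Delta_1,\Delta_2\in\mathbf C^{n\times n}$, and suppose that every nontrivial linear combination of them has rank at least $q\ge2$. Let $\mathcal Z$ be the set of $K\in\mathbf C^{n\times n}$ for which $\Delta_1K$ and $\Delta_2K$ generate a nilpotent algebra. Then $\mathcal Z$ has codimension at least $q^2/8$.*

*Proof.* The set $\mathcal Z$ is an algebraic cone, defined by the vanishing of all products of $n$ factors.

*Reduction to order $q$.* Let $P,Q\in\mathbf C^{n\times q}$, and let $\Delta$ have rank at least $q$. The condition $\operatorname{rank}\Delta Q=q-i$ has codimension at least $i$ in $Q$. Given $Q$, a further loss of rank $j$ on multiplying by $P^T$ has codimension at least $j$ in $P$. So the pairs for which $P^T\Delta Q$ has nullity at least two form a set of codimension at least two.

Apply this to the one-parameter family $\Delta_2-\lambda\Delta_1$. For generic $P$ and $Q$, the matrix $P^T\Delta_1Q$ is nonsingular and $P^T(\Delta_2-\lambda\Delta_1)Q$ has nullity at most one for every $\lambda$. Normalize $P$ so that $P^T\Delta_1Q=I$. Then $H=P^T\Delta_2Q$ is nonderogatory, and so it has finitely many invariant subspaces.

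If $QYP^T\in\mathcal Z$, then $Y$ belongs to

$$\mathcal Z'=\{Y\in\mathbf C^{q\times q}\mid Y\text{ and }HY\text{ generate a nilpotent algebra}\}.$$

Every irreducible component of $\mathcal Z$ contains $0$, so it meets the linear space $\{QYP^T\}$. By the dimension inequality for intersections, $\operatorname{codim}\mathcal Z\ge\operatorname{codim}\mathcal Z'$.

*The count.* Let $a=\lceil q/2\rceil$. If $Y\in\mathcal Z'$, then $Y$ and $HY$ are simultaneously triangularizable and have a common invariant subspace $R$ of dimension $a$. Put

$$R_0=R,\qquad R_{i+1}=\{u\in R_i\mid Hu\in R_i\},\qquad e=a-\dim R_1.$$

Then $YR\subset R_1$. For fixed $R$, these are $a(q-a+e)$ independent linear conditions on $Y$.

The spaces $R_i$ decrease to an $H$-invariant space $R_\infty$, and $H$ induces injections $R_{i+1}/R_{i+2}\to R_i/R_{i+1}$. Choose a basis of the last nonzero quotient, map it by $H$, extend it, and continue up to $R_0/R_1$. This shows that $R$ is spanned by $R_\infty$ and $e$ chains $u,Hu,\dots,H^ju$. There are finitely many choices of $R_\infty$ and of the lengths. So the subspaces $R$ with a given $e$ form a family of dimension at most $eq$. The dimension is also at most $a(q-a)$, that of the Grassmannian.

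The corresponding part of $\mathcal Z'$ therefore has codimension at least

$$a(q-a+e)-\min\{a(q-a),\,eq\}=\max\{ae,\ (a-e)(q-a)\}.$$

Averaging the last two numbers with weights $(q-a)/q$ and $a/q$ gives $a^2(q-a)/q\ge q^2/8$. □

We use the following standard facts [2]. Sets defined by first-order formulas over the reals are semialgebraic and admit semialgebraic selections. A semialgebraic map on an open set is analytic on a dense open subset. A semialgebraic set with empty interior is nowhere dense and has measure zero.

**Lemma 4.3.** *Let $\mathcal A_N$ be the set of nonsingular $A$ such that $\omega(A,V)=0$ for some $V\in\mathbf R^{n\times N}$. If $\mathcal A_N$ has an interior point, then $\nu(S)\le194N$.*

*Proof.* The set $\mathcal A_N$ is semialgebraic. So, on some open set of matrices $K=A^{-1}$, we can choose $V(K)$ analytically, with $\dim S_{V(K)}$ constant and with an analytic basis of $S_{V(K)}$.

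Fix $K_0$ in this set and extend these functions to a complex neighborhood. Analytic identities persist, including the vanishing of minors. Hence, for complex $K$ near $K_0$, every product of $N+1$ factors $\Delta K$ vanishes, where the matrices $\Delta$ belong to the complexification of $S$ and satisfy $\Delta V(K)=0$.

Write $V=V(K_0)$. Let $\Delta$ be a matrix of rank $\rho$ in the complexification of $S_V$. The equation $\Delta V(K)=0$ holds at $K_0$ and amounts to only $\rho N$ scalar holomorphic equations. Its solution set thus has codimension at most $\rho N$. We draw two consequences.

First, write $\Delta=W_1W_2^T$ with factors of full rank $\rho$. On the solution set, $(W_2^TKW_1)^{N+1}=0$. So the $\rho\times\rho$ matrix $W_2^TKW_1$ has nullity at least $\rho/(N+1)$, a condition of codimension at least $\rho^2/(N+1)^2$ on $K$. Therefore,

$$\rho\le N(N+1)^2.\tag{4.1}$$

Second, take a two-dimensional subspace of the complexification of $S_V$. Let $q$ and $\rho$ be the least and the greatest rank of its nonzero members, and choose a basis $\Delta_1,\Delta_2$ with $\operatorname{rank}\Delta_1=q$. The set where $\Delta_1V(K)=\Delta_2V(K)=0$ has codimension at most $(q+\rho)N$ and is contained in the cone $\mathcal Z$ of Lemma 4.2. Hence

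$$q^2\le8(q+\rho)N,$$

which is trivial for $q=1$. If $q\ge\rho/3$, this gives $q\le32N$. Thus,

$$\rho>96N\quad\text{implies}\quad q<\rho/3.\tag{4.2}$$

Now let $T\subset S_V$ be a real subspace whose maximal rank $\rho$ exceeds $96N$ and is attained at $\Delta_0$. Its complexification has the same maximal rank. By (4.2), for each $\Delta\in T$ there exists $\lambda(\Delta)\in\mathbf C$ with

$$\operatorname{rank}(\Delta-\lambda(\Delta)\Delta_0)<\rho/3.$$

A nonzero multiple of $\Delta_0$ is not a sum of three matrices of rank less than $\rho/3$. So $\lambda(\Delta)$ is unique and depends linearly on $\Delta$. By conjugation, it is real. The kernel of $\lambda$ is therefore a hyperplane of $T$ with maximal rank less than $\rho/3$.

Start from $T=S_V$ and repeat this step while the maximal rank exceeds $96N$. If $j\ge1$ steps are made, (4.1) gives $96\cdot3^{j-1}<(N+1)^2$, so $j\le N$. We arrive at a subspace $T\subset S_V$ of codimension at most $N$ whose maximal rank is $\rho\le96N$.

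Let $\Delta_0\in T$ have rank $\rho$. Let $R$ be its range and $\Pi$ the orthogonal projector onto $R^\perp$. Let $W\in\mathbf R^{n\times\rho}$ span a complement of $\ker\Delta_0$. By Lemma 2.1, every $\Delta\in T$ with $\Delta W=0$ has range in $R$. So the space $\Pi S_{(V,W)}$ has dimension at most $N$.

If that space contains $\Pi\Delta\ne0$, append a column $v$ with $\Pi\Delta v\ne0$. This lowers its dimension. After at most $N$ such additions we have a matrix $V'$ with at most $2N+\rho$ columns and $R_{V'}\subset R$. Hence $\nu\le2N+2\rho\le194N$. □

*Proof of Theorem 4.1.* By Lemma 4.3, $\mathcal A_N$ has empty interior, hence measure zero. By Fubini's theorem, almost every $C$ is nonsingular and such that $\mathcal A_N\cap(C+S)$ has measure zero in $C+S$. Fix such a $C$.

It suffices to treat the Gaussian distribution of Lemma 4.1 with $\varepsilon=1$, which has the same null sets as Lebesgue measure. Then $\omega(A,V)>0$ almost surely. Letting $\eta\to0$ in Lemma 4.1 gives $\Pr\{v_N=z\}\le c/\lambda$ for every $\lambda\ge1$. □

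## 5. METHODS WITH MEMORY FOR SOME PARTICULAR STRUCTURES

Secant methods do not solve (1.2) exactly, and they keep information from earlier iterations. We now allow both. A *method* chooses each evaluation point $y_k$ as a Borel function of all previous values of $F$ and a random seed. It knows $S$ and a constant computed part $C$.

We call a nonsingular $C$ *$N$-hard* for $S$ if there exists $\kappa>0$ with the following property. For every $V\in\mathbf R^{n\times N}$, there is $\Delta\in S_V$ with $\|\Delta\|\le1$ such that $\Delta C^{-1}$ has spectral radius at least $\kappa$.

**Lemma 5.1.** *Let $N\ge1$.*

(a) *If $S$ consists of symmetric matrices, $2N<\nu$, and $C_0$ is symmetric positive definite, then $C_0+S$ contains a positive definite $N$-hard matrix.*

(b) *If $S$ is a sparsity pattern and $4N\le\nu$, then almost every $C$ is $N$-hard.*

*Proof.* (a) We use the tangent space argument of Terracini's lemma (see [16]). Let $\mathcal T\subset S^*$ be the set of functionals $\Delta\mapsto\operatorname{tr}(W^T\Delta V)$, with $W,V\in\mathbf R^{n\times N}$. Since $2N<\nu$, every pair $(W,V)$ is annihilated by some nonzero $\Delta\in S$. By symmetry, $W^T\Delta=0$ as well as $\Delta V=0$. So the derivative of this parametrization of $\mathcal T$ is nowhere surjective. By Sard's theorem, the semialgebraic set $\mathcal T$ is nowhere dense.

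On the positive definite part of $C_0+S$, the map $C\mapsto\operatorname{tr}(\,\cdot\,C^{-1})\in S^*$ is the gradient of $\log\det$. The Hessian is negative definite, so the map is open. Choose $C$ whose image has distance $\kappa'>0$ from $\mathcal T$.

For every $V$, the annihilator of $S_V$ is contained in $\mathcal T$. Hence some $\Delta\in S_V$ of norm one has $|\operatorname{tr}(\Delta C^{-1})|\ge\kappa'$. Take $\kappa=\kappa'/n$.

(b) By (2.3), $h\ge2N$. Choose a set $\mathcal I$ of $h$ rows and $h$ free entries in each of them. Let $S'\subset S$ be the resulting pattern. For almost every $C$, all $h\times h$ minors of $C^{-1}$ are nonzero. The map sending $\Delta$ to the principal submatrix of $\Delta C^{-1}$ on $\mathcal I$ is then an isomorphism of $S'$ onto $\mathbf R^{h\times h}$. This submatrix has the same nonzero eigenvalues as $\Delta C^{-1}$.

The image of $S'_V$ has dimension at least $h^2-hN>h(h-1)/2$, so it contains a nonzero symmetric matrix. The spectral radius of that matrix equals its norm. Since the isomorphism does not depend on $V$, the assertion follows. □

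**Theorem 5.1.** *Let $C$ be $N$-hard for $S$, with $N\ge1$, and let $p\in(0,1]$. There is a random $F:\mathbf R^n\to\mathbf R^n$ with a unique zero $x^*$, satisfying Assumption 1 and $J(x^*)\in C+S$, on which every method has, with probability one,*

$$\operatorname{eff}\le\frac{\log(1+p(N+2))}{N}.$$

*With $M$ fixed, $|x^*|$ and $\sup_x|J(x)-C|$ can be made arbitrarily small. If $C$ and the members of $S$ are symmetric, $F$ can be taken to be a gradient.*

*Proof.* We place a new random linear system at each of a sequence of scales.

*Construction.* Put $\theta=1+p(N+2)$. For a small $\delta_0>0$, let $\delta_{j+1}=\delta_j^\theta$ and $\varepsilon_j=\delta_j^p$. Let $\Gamma_j$ and $b_j$, $j\ge0$, be independent and uniform in the unit balls of $S$ and $\mathbf R^n$. Starting from $A_0=C$ and $\xi_0=0$, define

$$A_{j+1}=A_j+\varepsilon_j\Gamma_j,\qquad z_j=A_{j+1}^{-1}b_j,\qquad\xi_{j+1}=\xi_j+\varepsilon_j\delta_jz_j.$$

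Let $\mathcal B_j$ be the open ball with center $\xi_j$ and radius $\delta_j$, and $\frac12\mathcal B_j$ the concentric ball of half that radius. If $\delta_0$ is small, all $A_j$ are close to $C$, and $\mathcal B_{j+1}\subset\frac12\mathcal B_j$. Since $C$ is $N$-hard, we may also assume that

$$|A_j^{-1}|\le2|C^{-1}|,\qquad\omega(A_j,V)\ge\kappa^{N+1}/2\quad\text{for all }V\in\mathbf R^{n\times N}.\tag{5.1}$$

Let $\psi$ be smooth, equal to $1$ for $|u|\le\frac12$ and to $0$ for $|u|\ge1$. Put $g_j(u)=\psi(u)(\Gamma_ju-b_j)$. In the symmetric case, take instead the gradient of $\psi(u)(\frac12u^T\Gamma_ju-b_j^Tu)$. Define

$$G_j(x)=\varepsilon_j\delta_j\,g_j\Bigl(\frac{x-\xi_j}{\delta_j}\Bigr),\qquad F_j(x)=Cx+\sum_{i<j}G_i(x),\qquad F=\lim_jF_j.$$

The derivative $G_j'$ is bounded by $c\delta_j^p$ and has Lipschitz constant $c\delta_j^{p-1}$. So $F\in C^1$ and $|J-C|\le c\delta_0^p$, which makes $F$ injective.

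By induction, $F_j(x)=A_j(x-\xi_j)$ on $\mathcal B_j$. Also $F=F_j$ outside $\mathcal B_j$. The point $x^*=\lim\xi_j$ lies in every $\frac12\mathcal B_j$. Hence $F(x^*)=0$ and $J(x^*)=\lim A_j\in C+S$.

If $x\in\mathcal B_j\setminus\mathcal B_{j+1}$, then $\delta_{j+1}/2\le|x-x^*|\le2\delta_j$, and

$$|J(x)-J(x^*)|\le c\delta_j^{p-1}|x-x^*|+c\delta_{j+1}^p\le M|x-x^*|^p.$$

Outside $\mathcal B_0$ the same bound follows from $|x-x^*|\ge\delta_0/2$. Thus Assumption 1 holds, with $M$ independent of $\delta_0$.

*The cost of one scale.* Let $\tau_j$ be the first index $k$ with $y_k\in\mathcal B_j$, or $\infty$ if there is none. Condition on the seed and on $(\Gamma_i,b_i)$ for $i<j$. This determines $\tau_j$ and the points up to $y_{\tau_j}$. Suppose that $\tau_j<\infty$.

Running the method on $F_{j+1}$ instead of $F$ does not change $\tau_{j+1}$. In that run, put

$$v_i=\frac{y_{\tau_j+i-1}-\xi_j}{\varepsilon_j\delta_j},\qquad i=1,\dots,N.$$

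The value $F_{j+1}(y_{\tau_j+i-1})$ can be computed from $b_j$ and $A_{j+1}v_i$. So the $v_i$ are produced by a method in the sense of §4 for the system $A_{j+1}z=b_j$. If $\tau_{j+1}<\tau_j+N$, then for some $i$,

$$|v_i-z_j|<\frac{\delta_{j+1}}{\varepsilon_j\delta_j}=\varepsilon_j^{N+1}.$$

Apply Lemma 4.1 to each of the $N$ sequences $v_1,\dots,v_i,v_i,\dots,v_i$, with known part $A_j$ and

$$\varepsilon=\varepsilon_j,\qquad\eta=\varepsilon_j^{N+1},\qquad\lambda=\varepsilon_j^{-1/(N+2)}.$$

The density of $(\Gamma_j,b_j)$ is at most a constant times the Gaussian density. On its support, the second inequality in the event of Lemma 4.1 always holds for large $j$, by (5.1). Therefore,

$$\Pr\{\tau_{j+1}<\tau_j+N\}\le c\,\varepsilon_j^{1/(N+2)}.$$

*Conclusion.* These probabilities are summable. So, almost surely, there exists $j_0$ such that $\tau_j\ge N(j-j_0)$ for all $j$. Given $k$, take $j=j_0+\lfloor k/N\rfloor+1$. Then $\tau_j>k$, and

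$$\min_{i\le k}|y_i-x^*|\ge\delta_j/2=\delta_0^{\theta^j}/2.$$

By (3.4), $\operatorname{eff}\le(\log\theta)/N$. □

**Corollary 5.1.** *Fix $p\in(0,1]$. Consider the problems that satisfy Assumption 1 and $J(x^*)\in C+S$, with $C$ known, a bound on $J(x^*)-C$ known, and a sufficiently good starting point. As $\nu\to\infty$, the best efficiency that can be guaranteed on all of them is at least $(1-o(1))(\log\nu)/\nu$. It is at most*

$$(2+o(1))\frac{\log\nu}{\nu}\ \text{ if $S$ consists of symmetric matrices},\qquad(4+o(1))\frac{\log\nu}{\nu}\ \text{ if $S$ is a sparsity pattern}.$$

*Proof.* Combine Corollary 3.1, Lemma 5.1, and Theorem 5.1, with $N=\lceil\nu/2\rceil-1$ and $N=\lfloor\nu/4\rfloor$, respectively. □

## 6. FINAL REMARKS

The proposal of [17] was to put the known structure into a least change update and to use the result as a preconditioner. Theorems 3.1 and 4.1 show that, with suitably chosen secant directions, this solves the Newton equation with the least possible number of products, up to an absolute constant. The proofs of §3 use only the secant equations and the boundedness of the parameters. This is why the closeness of $E_0$, whose removal is raised at the end of [17], is not needed. Our results remain local in $x^0$, and the neighborhood depends on $\mathcal E$.

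The exclusion of a null set of matrices $C$ in Theorem 4.1 is necessary. If $S$ is the upper right block of order $n/2$, then $\nu=n/2$. Yet for $C=I$ the solution is $2b-Ab$, which takes one product. The theorem makes no assertion about a prescribed computed part, such as $C=0$. We have not tried to optimize the constant 200.

For general $S$, our lower bound concerns the exact solution of (1.2). The matching bound for inexact steps and memory is proved only for symmetric structures and sparsity patterns. The functions used there have the structure at $x^*$, as Assumption 2 requires, but not necessarily at every point. We do not claim that $\nu$ determines the efficiency for every $S$.

Finally, we assumed that the model contains $J(x^*)$, which is the case $r^*=0$ of [17]. It would be useful to find the corresponding index when the model only dominates the Jacobian, and to include rounding errors and the arithmetic cost of the updates.
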